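\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\kl}[2]{\mathrm{kl}(#1\,\|\,#2)}
\newcommand{\GnC}{\mathrm{GnC}}
\newcommand{\IC}{I_{\mathrm{Chern}}}
\newcommand{\IM}{I_{\mathrm{MGF}}}
\newcommand{\rnd}[1]{\lfloor #1\rfloor_{\gamma}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A One-Round Proof of Validity for Guess and Check}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the Guess and Check mechanism of Rogers, Roth, Smith, Srebro, Thakkar and Woodworth returns simultaneously valid confidence intervals for adaptive statistical queries. Earlier analyses build the tree of possible transcripts, count its nodes by type, and sum over them. We analyze only the first round, which is not adaptive. What follows that round is another instance of the mechanism with a smaller error budget, so an induction with a single inequality gives the guarantee. The confidence levels and constants are unchanged, and the only outside tool is Hoeffding's inequality. We also identify two corner cases in which the printed statement is false.
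\end{abstract}

\section{Introduction}

An analyst who consults the same holdout set many times can overfit it, because each answer influences the next question. Fresh data for every question would prevent this, at a cost linear in the number of questions. The \emph{Guess and Check} (GnC) mechanism of \citet{RRSSTW} is far more economical when the analyst can predict most of the answers. Each query comes with a guessed confidence interval. The mechanism confirms the guess if the holdout supports it. Otherwise it releases a rounded holdout estimate and makes later checks stricter. The main theorem of that paper (Theorem~3.2) says that, with probability at least $1-\beta$, every interval ever released is correct.

The original proof bounds the error of confirmed answers and of rounded answers in separate lemmas. It then arranges all transcripts in a tree, labels each node by its depth and by the number, positions and rounding steps of its failures, counts the nodes of each type, and evaluates a fourfold sum. Completing this argument takes further work in three places. The two lemmas each spend the whole error allowance of a round. The rounding steps can differ between nodes of the same type, so the product used as a count is not a count. Finally, a grid of step $\gamma$ has $\lfloor 1/\gamma\rfloor+1$ points in $[0,1]$, while the mechanism pays for only $1/\gamma$.

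\paragraph{Contributions}
Our main contribution is a proof with no tree and no enumeration of transcripts (Section~\ref{sec:main}). It rests on three observations. Every released interval contains the usual holdout confidence interval, so one event controls both kinds of answer. A failed check never returns the grid point to which the guess itself rounds, so $1/\gamma$ is the right price after all. And after one round, GnC is again GnC, so no later round has to be examined. One argument covers both tolerances of \citet{RRSSTW}, all their weight sequences, adaptively chosen widths, and an unbounded number of rounds.

Our statement differs from the printed one in two details, and the printed one is false in both. We exclude guesses that are centered outside $[0,1]$ \emph{and} have width above $1/2$. We also have the variance-sensitive check test both endpoints of the guess, which changes nothing in a round where a rounded answer is available. Section~\ref{sec:scope} gives the two counterexamples, and extends the guarantee to arbitrary valid tolerances.

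\paragraph{Related Work}
Union bounds over transcripts underlie the description length bounds of \citet{DFHPRR} and the Ladder of \citet{BH}; see \citet{BRW} for a recent use. The lecture notes of \citet{RS} treat a guess-and-check procedure in this way, with the accuracy, the number of queries and the number of failures fixed in advance. The closest recent analysis is that of \citet{Jawad}, for a one-sided variant of GnC. They note that a released certificate dominates the holdout bound, which is the one-sided form of our first observation. However, they still construct and count the histories, and they lower the confidence levels to pay for all $\lfloor1/\gamma\rfloor+1$ grid points.

Our induction is modeled on the familiar inductive proof of the inequality of \citet{Kraft}. Unrolled, it is a weighted union bound, and we claim no novelty for that principle. The simplification comes from applying it to the mechanism one round at a time. The extension in Section~\ref{sec:scope} uses the idea behind alpha-recycling, which \citet{Feng} apply to test set reuse.

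\subsection{Preliminaries}

The dataset $X\sim\cD^n$ consists of independent draws from an unknown distribution on $\cX$. A \emph{query} is a function $\phi:\cX\to[0,1]$, with population mean $\phi(\cD)$ and sample mean $\phi(X)$. A pair $(a,\tau)$, made of an estimate and a \emph{width}, is \emph{correct} for $\phi$ if $\phi(\cD)\in(a-\tau,a+\tau)$. A mechanism \emph{errs} when it outputs a pair that is not correct.

\begin{definition}[Simultaneous Coverage \citep{RRSSTW}]
A mechanism has \emph{simultaneous coverage $1-\beta$} if, for every $n$, every $\cD$, and every randomized adaptive analyst, the probability that it ever errs is at most $\beta$.
\end{definition}

Fix a query $\phi$, draw a holdout $X_h\sim\cD^{n_h}$, and write $\mu=\phi(\cD)$ and $y=\phi(X_h)$. Let $\kl{t}{p}=t\ln\frac tp+(1-t)\ln\frac{1-t}{1-p}$. Theorem~1 of \citet{Hoeffding} bounds $\Pr[y\ge t]$ for $t\ge\mu$, and $\Pr[y\le t]$ for $t\le\mu$, by $e^{-n_h\kl{t}{\mu}}$. It also gives $\kl{t}{p}\ge2(t-p)^2$. For a \emph{level} $b\in(0,1]$, define
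\[
r=\sqrt{\frac{\ln(2/b)}{2n_h}},\qquad \IC=(y-r,y+r),\qquad \IM=\{p\in[0,1]:n_h\kl{y}{p}<\ln(2/b)\}.
\]
Each of these intervals misses $\mu$ on a given side with probability at most $b/2$, and so both satisfy
\begin{equation}\label{eq:I}
\Pr[\mu\notin I]\le b\qquad\text{and}\qquad I\subseteq(y-r,y+r).
\end{equation}
We use nothing else about them.

\section{Coverage from the First Round}\label{sec:main}

Algorithm~\ref{alg:gnc} states GnC in terms of a holdout interval $I$, with $\rnd{y}=\gamma\lfloor y/\gamma\rfloor$. The choices $\IC$ and $\IM$ correspond to the two tolerances of \citet{RRSSTW}; Appendix~\ref{app:dict} translates between the notations. The guess mechanism $\cM_g$ may be randomized and may depend on the whole interaction so far. We call a guess $(g,\tau)$ \emph{proper} if $g\in[0,1]$ or $\tau\le1/2$. An improper guess proposes an impossible mean together with an interval longer than $[0,1]$.

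\begin{algorithm}[ht]
\caption{Guess and Check \citep{RRSSTW}}\label{alg:gnc}
\begin{algorithmic}
\REQUIRE Data $X$, parameter $\beta\in(0,1)$, guess mechanism $\cM_g$, weights $c_j\ge0$ with $\sum_{j\ge0}c_j\le1$
\STATE Split $X$ at random into a set $X_g$, given to $\cM_g$, and a holdout $X_h$ of size $n_h$; set $f\gets0$
\FOR{$i=1,2,\ldots$}
\STATE Set the level $b\gets\beta\,c_{i-1}c_f\binom{i-1}{f}^{-1}\gamma_1\cdots\gamma_f$, and halt if $b=0$
\STATE Receive a query $\phi$ and a guess $(g,\tau)$
\STATE Compute $y$, $r$ and $I$ at level $b$, and set $\gamma\gets\tau-r$
\IF{$I\subseteq(g-\tau,g+\tau)$}
\STATE Output $(g,\tau)$ \hfill // the check \emph{passes}
\ELSIF{$\gamma>0$}
\STATE Output $(\rnd{y},\tau)$; set $f\gets f+1$ and $\gamma_f\gets\gamma$ \hfill // the check \emph{fails}
\ELSE
\STATE Halt
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first look at a single round in which nothing is chosen adaptively.

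\begin{lemma}\label{lem:one}
Fix a level, a query and a proper guess, and let $I$ satisfy \eqref{eq:I}. There is a set $F$ with $\gamma|F|\le1$, not depending on $X_h$, such that whenever $\mu\in I$, the round does not err and any rounded estimate it outputs lies in $F$.
\end{lemma}

\begin{proof}
Since $\tau=r+\gamma$,
\begin{equation}\label{eq:near}
|a-y|\le\gamma\quad\Longrightarrow\quad I\subseteq(a-\tau,a+\tau).
\end{equation}
Thus the output interval contains $I$ after a failure, as it does after a pass, and it is correct if $\mu\in I$. If $\gamma\le0$, take $F=\emptyset$. Now let $\gamma>0$.

If $g\in[0,1]$, let $F$ consist of the $\lfloor1/\gamma\rfloor$ multiples of $\gamma$ in $[0,1]$ other than $\rnd{g}$. This suffices, because $\rnd{y}=\rnd{g}$ makes the check pass by \eqref{eq:near}.

Otherwise $\tau\le1/2$, and we let $F=\{\rnd{z}:|z-\mu|<r\}$, which contains $\rnd{y}$ when $\mu\in I$. The cells $[a,a+\gamma)$ for $a\in F$ are disjoint and lie in $(\mu-\tau,\mu+\tau)$, so $\gamma|F|\le2\tau\le1$.
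\end{proof}

A failure therefore leads to at most $1/\gamma$ continuations that matter, and it multiplies the budget of each by $\gamma$. These two factors cancel, which gives the guarantee.

\begin{theorem}\label{thm:main}
Let $I$ be $\IC$, $\IM$, or any other interval computed from $y$ and $b$ that satisfies \eqref{eq:I}. For every guess mechanism that makes proper guesses, Algorithm~\ref{alg:gnc} has simultaneous coverage $1-\beta$.
\end{theorem}

\begin{proof}
Regard $\cM_g$ as part of the analyst, and reveal to the analyst the outcome of each check. Condition on the split, on $X_g$, and on the analyst's coins. The analyst is now deterministic, and $X_h\sim\cD^{n_h}$.

Record the checks so far as a binary string $s$, with $1$ for a failure. For nonnegative weights $w$ on finite binary strings with $\|w\|=\sum_sw(s)\le1$, let $\GnC(w)$ be the mechanism that uses the level $b=w(s)\gamma_1\cdots\gamma_f$. Algorithm~\ref{alg:gnc} shares the weight $\beta c_mc_f$ equally among the strings of length $m$ with $f$ ones, so it has $\|w\|\le\beta$. We prove the following by induction on $k$, and the theorem follows as $k\to\infty$.
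\begin{quote}
\emph{For every $w$ and every deterministic analyst making proper guesses, $\GnC(w)$ errs within $k$ rounds with probability at most $\|w\|$.}
\end{quote}
This is trivial if $k=0$ or no round takes place. Otherwise, apply Lemma~\ref{lem:one} to the first round, whose level is the weight $w(\varepsilon)$ of the empty string. Put $w_0(s)=w(0s)$ and $w_1(s)=w(1s)$. After a pass, the remaining rounds are a run of $\GnC(w_0)$. After a failure with estimate $a\in F$, they are a run of $\GnC(\gamma w_1)$. In each case the analyst is the original one with that first reply hard-wired.\footnote{A hard-wired analyst stops if it sees a sequence of replies for which it has no proper next move.}

Execute all $1+|F|$ of these runs on $X_h$, whatever the actual first reply is. No conditioning on $X_h$ is involved, so the induction hypothesis applies to each. If $\GnC(w)$ errs within $k$ rounds, then either $\mu\notin I$ in the first round, or one of these runs errs within $k-1$ rounds. This has probability at most
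\[
w(\varepsilon)+\|w_0\|+|F|\,\gamma\,\|w_1\|\;\le\;w(\varepsilon)+\|w_0\|+\|w_1\|\;=\;\|w\|.\qedhere
\]
\end{proof}

\section{The Scope of the Guarantee}\label{sec:scope}

The proof above is complete. We now compare its hypotheses with those of the printed statement.

\mypar{Unrestricted guesses} Properness was used only to obtain $\gamma|F|\le1$. \citet{RRSSTW} take that bound for granted (Fact~1 in their Appendix~C.3). For any rounding rule that has error at most $\gamma$ and really takes at most $1/\gamma$ values, our proof applies to all guesses. It also applies to all guesses if each factor $\gamma$ in the level is replaced by $\gamma/(2\tau)$, using the second choice of $F$. At $\tau=0.05$, this replacement makes each factor ten times larger.

For the mechanism as printed, some restriction is necessary. Use $\IC$ and the default weights $c_j=6/(\pi^2(j+1)^2)$. Let $n_h$ be odd, and ask twice for the mean of a fair bit. The first guess $(\Gamma+2,\Gamma+r)$ always fails, with $\gamma_1=\Gamma$, so the second level is $\beta c_1^2\Gamma$. Choose $\Gamma$ to make this level $2e^{-1/(32n_h)}$, which gives $r=1/(8n_h)$ in the second round. Now guess $(1/2,1/(4n_h))$. Since $|y-1/2|\ge1/(2n_h)$, the check fails, and the rounded estimate is at least $3/(8n_h)$ from the mean. The mechanism errs with probability $1$.

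\mypar{Testing both endpoints} The tolerance in Lemma~3.1 of \citet{RRSSTW} compares $\IM$ only with the endpoint of the guessed interval that is nearer to $y$. This agrees with our check whenever $\gamma>0$ (Appendix~\ref{app:dict}). In the remaining rounds it can be invalid. Let $\phi$ equal a small $\delta>0$ with probability $1-4\delta$, and $1$ otherwise, so that $\mu>4\delta$. Guess the incorrect interval $(p,4\delta-p)$, where $0<p<\delta$. With probability at least $1-4n_h\delta$ we have $y=\delta$, and the nearer endpoint is $p$. Since $\kl{\delta}{p}\to\infty$ as $p\to0$, the one-endpoint check then passes if $p$ is small enough. For any $n_h$ and $\beta$, the first answer can thus be wrong with probability arbitrarily close to $1$.

\mypar{Arbitrary tolerances} The original pseudocode allows any valid tolerance $\tau_h=\tau_h(b,g,\tau,y)$, and passes a guess when $|g-y|\le\tau-\tau_h$. Theorem~\ref{thm:main} covers the case in which $y\pm\tau_h$ is a confidence interval no wider than Hoeffding's. With the default weights, the same induction needs only the property that the original proof takes from its tolerance lemmas. We defer the calculation to Appendix~\ref{app:any}.

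\begin{theorem}\label{thm:any}
Let $c_j=6/(\pi^2(j+1)^2)$. Suppose that, for each fixed level $b$ and query, each fixed incorrect guess passes with probability at most $b$. Suppose also that every guess either has $\tau\le1/2$, or has $g\in[0,1]$ and $\tau_h\le r$ for all $y$. Then GnC has simultaneous coverage $1-\beta$.
\end{theorem}

The last hypothesis cannot be dropped. A tolerance so large that every check fails is valid, and with it the first counterexample works with $g=1/2$ in both rounds.

\section{Conclusion}

The validity of Guess and Check follows from its behavior on one non-adaptive query. Allowing arbitrary weights on pass/fail strings makes the family of mechanisms closed under removal of the first round, and induction then replaces the count of transcripts. It also shows that the budget $\beta$ can be divided among these strings in any way fixed in advance, for example to favor the pattern of failures that one expects.

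\appendix

\section{Comparison with the Original Pseudocode}\label{app:dict}

Our $b$, $g$ and $y$ are the $\beta_i$, $a_{g,i}$ and $a_{h,i}$ of \citet{RRSSTW}. Their rounding step is the largest $\gamma\in[0,\tau)$ with $2e^{-2(\tau-\gamma)^2n_h}\le b$, which is $\tau-r$ when it exists. Their check is $|g-y|\le\tau-\tau_h$. With their Chernoff tolerance $\tau_h=r$, this says exactly that $\IC\subseteq(g-\tau,g+\tau)$.

For their MGF tolerance, reflect about $1/2$ if necessary, so that $y\le g$ and the tested endpoint is $p=g-\tau$. The tolerance is the least $t\in(0,\tau)$ such that\footnote{We follow the proof of their Lemma~3.1, which minimizes over $\ell$ at level $\beta_i$. The displayed statement has $\beta$ and $n$ in place of $\beta_i$ and $n_h$, and $e^\ell+1$ in place of $e^\ell-1$ in the equation for the minimizer.}
\[
\inf_{\ell>0}\left(\frac{1+p(e^\ell-1)}{e^{\ell(p+t)}}\right)^{n_h}=e^{-n_h\kl{p+t}{p}}\le\frac b2 .
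\]
Their check passes when some such $t$ has $p+t\le y$. Suppose $\gamma>0$, that is, $r<\tau$. Then the check passes if and only if $y>p$ and $p\notin\IM$. One direction holds because $\kl{\cdot}{p}$ increases on $[p,1]$; for the other, take $t=\min\{y-p,r\}$. As $\IM$ is an interval containing $y$, the condition says that $\IM$ lies to the right of $p$. We take this as the meaning of their check also when $p\notin(0,1)$, where the formula degenerates. Finally, $\IM$ lies to the left of $y+r<g+\tau$. Hence their check is $\IM\subseteq(g-\tau,g+\tau)$ whenever $\gamma>0$.

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

\begin{proof}
Make the analyst deterministic as before. Call a round \emph{bad} if $|y-\mu|\ge r$ or an incorrect guess passes. For a fixed query and guess, this has probability at most $b$ if the guess is correct, and at most $2b$ otherwise. A round that is not bad does not err, and any rounded estimate it outputs lies in the set $F$ of Lemma~\ref{lem:one}. Here we use the second choice of $F$ when $\tau\le1/2$. Otherwise we use the first, which applies because $\tau_h\le r$ makes every guess within $\gamma$ of $y$ pass. The induction of Theorem~\ref{thm:main} therefore bounds the error probability of $\GnC(w)$ by $2\|w\|$, for every $w$.

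For the default weights, $\sum_jc_j=1$ and $\sum_jc_j^2=2/5$, so
\[
\|w\|=\beta\sum_{f\le m}c_mc_f=\frac\beta2\left(1+\frac25\right)=0.7\,\beta .
\]
Now repeat the inductive step along the run in which every check passes, and use the bound $2\|\cdot\|$ for each continuation that starts with a failure. The continuations that leave this run in round $j+1$ contribute at most $2\sum_sw(0^j1s)$. Summed over $j$, this is at most $2(\|w\|-\beta c_0)$.

Along the run itself, the queries and guesses are fixed, and round $j+1$ has level $\beta c_0c_j$. We may stop at its first incorrect guess, since passing that guess is already bad. If that guess is in round $j+1$, the bad events of the run contribute at most
\[
\beta c_0\,(c_0+\cdots+c_{j-1}+2c_j)\le2\beta c_0^2 .
\]
This is an equality for $j=0$, and follows from $1+c_1<2c_0$ for $j\ge1$. If no guess on the run is incorrect, the contribution is at most $\beta c_0\le2\beta c_0^2$. With $c_0=6/\pi^2$, the total is at most $2\beta(0.7-c_0+c_0^2)<0.93\,\beta$.
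\end{proof}

\end{document}
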